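# Satisfying Dataset Constraints Exactly, One Prediction After Another

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained under constraints on its prediction rates satisfies them on the training data, but only approximately on the population. We show that the approximation can be removed. From one fixed sample, and without feedback, we construct a sequence of randomized classifiers, one per prediction. Each satisfies the population constraints exactly, in conditional expectation given all of its predecessors. This holds for every distribution, and for every finite system of linear rate constraints that some nontrivial coin flip satisfies. Even an auditor who knows the population cannot distinguish the predictions from those of exactly feasible classifiers.

For a fixed system of constraints, with $n$ examples per dataset, $N$ predictions, VC dimension $d$ and regularity $\sigma$, the excess risk is $O(\sqrt{d/n}/\sigma+N/(\sigma^2n))$. We prove a matching lower bound for demographic parity. We also determine the goals and distributions at which exactness forces a learner to ignore its input.

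## 1 Exact goals

Goh et al. [2016] observed that many requirements on a deployed classifier are linear constraints on its prediction rates over several datasets. Their randomized classifier meets these constraints in expectation on the training data. It misses them on test data, and their generalization bound permits a violation of order $1/\sqrt n$. Later work made this term independent of the model's complexity [Woodworth et al., 2017, Cotter et al., 2019]. We ask whether it can be zero.

**Fairness:** Demographic parity and equalized odds [Hardt et al., 2016] are equalities, so they leave no room for a safety margin. Woodworth et al. [2017] point out that a classifier learned from finite data cannot be expected to meet them exactly, and therefore adopt an approximate notion.

**Coverage and recall:** An inequality can be tightened by a margin. An unlucky sample will still violate it, and every subsequent prediction then inherits the violation.

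**Audits:** One could ask that the constraints hold on average over the training sample, but this is weak. A learner may favor one group on half of all samples and the other group on the rest, and an observer of its early predictions can learn which way it leans. Sequential audits [Chugg et al., 2023] bet on this kind of information. We require each prediction to be feasible given everything that the earlier ones could have revealed.

This requirement seems to demand fresh data for every prediction, since reusing a sample exposes its errors. Splitting the sample into $N$ parts leads to an excess risk of order $\sqrt{N/n}$. Our main result is that the sample can be reused, and that the optimal price is $N/n$. In particular, for fixed regularity, the first $\sqrt{dn}$ predictions can be made exact at the usual learning rate $\sqrt{d/n}$.

## 2 Learning problem

Let $P=(P_1,\dots,P_k)$ be unknown distributions on a space $\mathcal X$. We are given $n$ independent examples from each. A classifier $f:\mathcal X\to[0,1]$ predicts positively on $x$ with probability $f(x)$. Its rates are $r_i(f)=\mathbb E_{P_i}f$, and we use the same notation for other bounded functions. All functions and selections are assumed measurable.

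**Problem 1.** *Population problem over a class $\mathcal F$*

$$\underset{f\in\mathcal F}{\text{minimize}}\ \ \mathcal L(f)=\langle a_0,r(f)\rangle\qquad\text{s.t.}\quad\langle a_j,r(f)\rangle\le\gamma_j,\quad j\in\{1,\dots,m\}.$$

We normalize so that $\|a_j\|_1\le1$ for $0\le j\le m$. Write $\mathcal C$ for the polyhedron of rate vectors that satisfy the constraints, and $\mathcal L^*$ for the optimal value.

A learner maps the sample to a random sequence $f_1,f_2,\dots$ and uses $f_t$ for the $t$th prediction. Its excess risk is

$$\mathcal E_N=\mathbb E\Big[\frac1N\sum_{t=1}^N\mathcal L(f_t)\Big]-\mathcal L^*.$$

**Definition 1.** A learner is *sequentially feasible* if, for every $P$ and every $t$,

$$\mathbb E[\,r(f_t)\mid f_1,\dots,f_{t-1}\,]\in\mathcal C\quad\text{almost surely.}$$

There is no tolerance and no failure probability. To interpret the definition, consider an auditor who knows $P$ but not the sample, and who chooses queries adaptively. Let $g_t(x)$ be the conditional mean of $f_t(x)$ given the earlier queries and answers. By the tower property and convexity of $\mathcal C$, the classifier $g_t$ is feasible almost surely. The transcript therefore has exactly the law it would have if an oracle that knew $P$ answered query $t$ with the feasible classifier $g_t$.

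**Tight constraints:** The constants in $[0,1]$ that satisfy the constraints form an interval, which does not depend on $P$. Suppose that it meets $(0,1)$, and fix $c\in(0,1)$ in its relative interior. Let $s_j=\gamma_j-c\langle a_j,\mathbf 1\rangle$. Call constraint $j$ *tight* if $s_j=0$, and *loose* otherwise. Let $W$ be the span of the tight $a_j$, and choose a basis $b_1,\dots,b_q$ of $W$ from among them. Define

$$\rho=\min\{c,\ 1-c,\ \min_{j\text{ loose}}s_j\},\qquad J=2q^2+m,\qquad b(u)=\big(\langle b_j,r(u)\rangle\big)_{j=1}^q.$$

We call $P$ *degenerate* if $\sum_iv_iP_i=0$ for some nonzero $v\in W$.

**Table 1:** Some goals and their degenerate distributions. Here $0<\gamma<1$.

| Goal | Constraints | Degenerate $P$ |
|---|---|---|
| Coverage | $r_1=\gamma$ | None |
| Recall | $r_1\ge\gamma$ | None |
| 80% rule | $r_1\ge0.8r_2$, $r_2\ge0.8r_1$ | None |
| Demographic parity | $r_1=r_2$ | $P_1=P_2$ |
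| Equalized odds | $r_1=r_2$, $r_3=r_4$ | $P_1-P_2$ and $P_3-P_4$ linearly dependent |
| Precision above the base rate | $\gamma r_1\ge r_2$ | Not applicable: the only feasible constant is $0$ |

**Regularity:** We assume that $\mathcal F$ is convex, contains $0$, is closed under $f\mapsto1-f$, and has a closed set of empirical rate vectors on every sample. Put $\mathcal U=\mathcal F-\mathcal F$. For $\sigma\in(0,1]$, call $P$ *$\sigma$-regular* if $b(\mathcal U)\supseteq[-\sigma,\sigma]^q$. This says that the class can move the tight constraints by $\sigma$ in every direction. It holds automatically when $q=0$.

Let $\hat r$ and $\hat b$ denote the empirical versions of $r$ and $b$ on the first $\lceil n/2\rceil$ examples of each dataset. Let $\Delta=\sup_{f\in\mathcal F}\|\hat r(f)-r(f)\|_\infty$.

**Theorem 1.** *Suppose that some constant in $(0,1)$ is feasible. For all $n,N\ge1$, $\sigma\in(0,1]$ and $\epsilon>0$, Algorithm 2 is sequentially feasible. If $P$ is $\sigma$-regular and $\mathbb E\Delta^4\le\epsilon^4$, then*

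$$\mathcal E_N\le K\left(\frac{J\big(\epsilon+\sqrt{J/n}\big)}{\rho\sigma}+\frac{J^2N}{\rho^2\sigma^2n}\right)$$

*for a universal constant $K$. The same bound holds for the expected fraction of the first $N$ rounds in which $f_t$ differs from the empirical solution of Problem 1.*

The parameters $\sigma$, $\epsilon$ and $N$ affect only accuracy. Feasibility holds if they are chosen wrongly, and continues after round $N$.

Suppose that $\mathcal F$ is the convex hull of a binary class of VC dimension $d$, its complements and the constants. The standard bound $O(\sqrt{d/n})$ on the expected uniform deviation, together with McDiarmid's inequality, then allows $\epsilon=O(\sqrt{(d+\ln k)/n})$ [Boucheron et al., 2005].

The resulting rate is optimal in $n$, $N$, $d$ and $\sigma$ simultaneously. To state this, define the *parity problem* by $k=4$, the constraint $r_1=r_2$ with $b_1=(1,-1,0,0)/2$, and the objective $(r_4-r_3)/2$. Here $P_1,P_2$ are two groups, and $P_3,P_4$ are the positive and negative examples.

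**Theorem 2.** *For all $n,N\ge1$, $d\ge4$ and $0<\sigma\le1/4$, there is a class of VC dimension at most $d$ with the following property. Every sequentially feasible learner for the parity problem has, at some $\sigma$-regular $P$,*

$$\mathcal E_N\ge K^{-1}\min\left\{1,\ \frac1\sigma\sqrt{\frac dn}+\frac N{\sigma^2n}\right\},$$

*where $K$ is universal. This remains true if the learner may use earlier queries, and feasibility is required only given earlier queries and answers, with queries drawn i.i.d. from $(P_1+P_2)/2$.*

The last theorem applies to every system of constraints. It shows that neither a feasible constant in $(0,1)$ nor some form of regularity can be dispensed with.

**Theorem 3.** *In (a) and (b), it suffices that the learner satisfies $\mathbb E\,r(f_t)\in\mathcal C$ for all distributions. In (b) and (c), assume that some constant in $(0,1)$ is feasible.*

*(a) If no constant is feasible, no such learner exists. If the only feasible constant is $0$ (or $1$), then $\mathbb Ef_t(x)=0$ (or $1$) for every $P$ and $x$.*

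*(b) At every degenerate $P$, the function $x\mapsto\mathbb Ef_t(x)$ is constant, however large $n$ is.*

*(c) Suppose that $\mathcal X$ is countably generated and $N=o(n)$. Then there are sequentially feasible learners whose excess risk, relative to the best of all feasible classifiers, tends to zero at every nondegenerate $P$.*

*(d) Let $\bar f=\mathbb E[\frac1N\sum_{t\le N}f_t]$ for a sequentially feasible learner trained on $P$. For every tuple of distributions $Q$ and every $\eta\in(0,1)$, the classifier $\bar f$ violates each constraint under $Q$ by at most $\eta+\sqrt{kn\ln(1/\eta)/(2N)}$.*

By part (d), once $N\gg n$ the average classifier must be nearly feasible for all distributions at once.

### 2.1 Quiet coins

Our approach is to deploy the empirical solution almost all of the time, and to cancel its unknown violation with occasional corrections. This calls for an estimate of a small mean $\delta$ that is usually zero, yet is exactly unbiased given all previous estimates. The following weighted version suffices.

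**Lemma 1.** *Given $n'$ i.i.d. signs with unknown mean $\delta\in[-1,1]$, and parameters $\theta\in(0,1]$, $\epsilon>0$ and $N$, Algorithm 1 outputs pairs $(A_t,\xi_t)$, $t\ge1$, with these properties.*

1. *Each pair is either* quiet*, meaning equal to $(1,0)$, or* loud*, in which case $0\le A_t\le\theta/2$ and $|\xi_t|\le1$.*
2. *$\mathbb E[A_t(\xi_t-\delta)\mid\text{earlier pairs}]=0$.*
3. *The expected fraction of loud pairs among the first $N$ is*

$$O\Big(\frac\eta\theta\Big(1+\frac{|\delta|}\epsilon\Big)^4\Big),\qquad\text{where }\ \eta=\epsilon+\frac1{\sqrt{n'}}+\frac N{\theta n'}.$$

**Algorithm 1: QuietCoin**

1. If $\eta\le1/4$, let $L=4^I$ be the largest power of $4$ not exceeding $1/(4\eta)$, and let $B=\lfloor n'/(4L^2)\rfloor$. For each level $i=0,\dots,I$, cut $8^iB$ disjoint blocks of length $2(L/4^i)^2$ from the signs. Follow these with infinitely many empty blocks, which form level $I+1$. If $\eta>1/4$ or $n'=0$, use only empty blocks.
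2. In each block, delete adjacent pairs $+-$ until a word $-^\alpha+^\beta$ remains. Emit $\min\{\alpha,\beta\}$ copies of the symbol $0$. Then emit one *closing symbol*: $+$ if $\beta>\alpha$, $-$ if $\alpha>\beta$, and $\bot$ if $\alpha=\beta$.
3. In round $t$, draw $G_t\in\{1,2,\dots\}$ geometrically with success probability $\theta$. Continue reading symbols until either $G_t$ zeros or a closing symbol has been read in this round. Output $(1,0)$ in the first case, $(\theta/2,\pm1)$ for the symbol $\pm$, and $(0,0)$ for $\bot$.

The blocks use at most $2L^2B\sum_i2^{-i}\le n'$ signs. When $\delta$ is small, a block of length $2L^2$ yields on the order of $L$ zeros and only one closing symbol. This reuse of each block is what improves $\sqrt{N/n}$ to $N/n$.

### 2.2 Correcting a classifier

The effects of the corrections are themselves unknown, so we must solve a linear system with unknown coefficients. Cramer's rule does this with polynomials, and quiet coins can evaluate these polynomials without bias, up to a common nonnegative factor.

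For a $q\times(q+1)$ matrix $R$ with columns $0,\dots,q$, let $w_l(R)$ be $(-1)^l$ times the determinant obtained by deleting column $l$. Then $Rw(R)=0$. For $\xi\in\mathbb R^{q\times(q+1)}$ and $\xi'\in\mathbb R^{q\times q}$, define

$$F(\xi,\xi')=\det\Big(I_q+\frac4\sigma\xi'\Big)\ w\Big([\,0\mid I_q\,]+\frac4\sigma\xi\Big)\in\mathbb R^{q+1}.$$

Thus $F(0,0)=(1,0,\dots,0)$. When $q=0$, take $F=1$.

**Algorithm 2: ExactRates**

1. On the first half of the data, solve the empirical version of Problem 1 to obtain $h$. Put $u_0=h-c$. For $l=1,\dots,q$, choose $u_l\in\mathcal U$ with $\hat b(u_l)=(\sigma/2)e_l$, or take $u_l=0$ if there is none.
2. Arrange the second half into observations $(x_1,\dots,x_k)$, with one example from each dataset. Define the following statistics, all with values in $[-2,2]$:
   - $Y_{j0}=\sum_ib_{ji}u_0(x_i)-\langle b_j,\hat r(u_0)\rangle$, for $1\le j\le q$;
   - $Y_{jl}=\sum_ib_{ji}u_l(x_i)-(\sigma/2)\mathbf 1\{j=l\}$, and a second copy $Y'_{jl}$, for $1\le j,l\le q$;
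   - a *gate* $Y_j=\sum_ia_{ji}u_0(x_i)-\langle a_j,\hat r(u_0)\rangle$, for each loose $j$.
3. There are at most $J$ statistics. Give each its own $n'=\lfloor n/(2J)\rfloor$ observations, and round each value $Y$ to a random sign with mean $Y/2$. Run an independent QuietCoin for each statistic, with $\theta=\rho\sigma/5$.
4. In round $t$, take one pair from every coin. If any gate is loud, output $f_t=c$. Otherwise, let $A$ be the product of the first entries of the non-gate pairs, collect their second entries in $\xi$ and $\xi'$, and output

$$f_t=c+A\sum_{l=0}^qF_l(\xi,\xi')\,u_l.$$

After step 1, the work consists of evaluating classifiers on the sample, scanning the signs, and computing $q+2$ determinants in each loud round. Lemma 1 is proved in Appendix A, Theorem 1 in Appendices B and C, Theorem 2 in Appendix D, and Theorem 3 in Appendix E.

## 3 Related work

Goh et al. [2016] and Agarwal et al. [2018] bound constraint violations by uniform convergence. Woodworth et al. [2017] and Cotter et al. [2019] use a second dataset to remove the dependence on the model, and Algorithm 2 borrows this split. Xue et al. [2023] calibrate constraints so that they hold with a prescribed probability. Li et al. [2022] and Hou and Zhang [2024] give finite-sample, distribution-free fairness guarantees. All of these results allow a tolerance, a failure probability, or both.

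Exact guarantees are known for particular constraints. Chzhen and Schreuder [2022] use ranks to obtain demographic parity on average over the sample, when group membership is observed. Gibbs et al. [2023] obtain exact coverage of prediction sets over a finite-dimensional family of shifts, also on average over the sample. The closest analogue of Definition 1 is the exact sequential validity of online conformal prediction [Vovk, 2002]. That result concerns a single coverage constraint, and it receives the true label after every prediction.

Bernoulli factories [Keane and O'Brien, 1994, Huber, 2016] turn samples into exact probabilities. They have been used to enforce incentive constraints [Dughmi et al., 2017] and to sample vertices of polytopes with exact marginals [Niazadeh et al., 2021]. These constructions draw a random, unbounded number of fresh samples for each output, whereas our sample is fixed and shared by all rounds.

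Several of our tools are classical. Step 2 of Algorithm 1 is the bracket matching of Greene and Kleitman [1976], and the law of the reduced word is closely related to Pitman's [1975] theorem. Step 3 resembles the Bernoulli race of Dughmi et al. Determinants that commute with expectation are used for debiasing by Dereziński and Mahoney [2019]. Appendix E is in the spirit of Linnik's [1968] analytic treatment of similar tests.

## 4 Consequences

### 4.1 Fairness

The feasible classifiers $g_t$ of Section 2 may change with the transcript. At a higher price, the learner can imitate a single one.

**Corollary 1.** *In the setting of Theorem 1, there is a learner with the following property for every $P$. Its answers to any $N$ adaptive queries are distributed as those of one random classifier $g$, drawn in advance, with $r(g)\in\mathcal C$ almost surely. Under the accuracy assumptions of Theorem 1, its excess risk is $O\big(J(\epsilon+\sqrt{JN/n})/(\rho\sigma)\big)$.*

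*Proof.* Perform step 1 of Algorithm 2 once. Split the second half into $N$ equal parts, and run the remaining steps on each part for one round. Given the first half, $f_1,\dots,f_N$ are i.i.d., and their mean $g$ is feasible by Appendix B.

For the risk, follow Appendix C with horizon $1$ and $n'=\lfloor n/(2JN)\rfloor$. The term $1/(\theta n')$ in $\eta$ is at most $1/\sqrt{n'}$ unless the claimed bound is trivial. ∎

For equalized odds, the entire vector of predictions on $N$ independent individuals is then exactly independent of their groups, given their labels. We have not determined whether the price of imitating a single classifier is $N/n$, $\sqrt{N/n}$ or something in between. Nor have we optimized the dependence on $J$ and $\rho$ in Theorem 1.

### 4.2 Series of models

Any classification algorithm can be converted into a comparably accurate one whose expected error never increases with the sample size [Bousquet et al., 2022]. When models are launched in series, one would like the same for several goals at once. This is already impossible with three goals.

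**Corollary 2.** *Let $P_1,P_2$ be the positive examples of two groups, and $P_3$ the negative examples. Let $f^{(n)}$ be learned from $n$ examples of each. Suppose that, for every $P$, both expected recalls are nondecreasing in $n$ and the expected false positive rate is nonincreasing. Then, whenever $P_1=P_2$, the mean classifier $\mathbb Ef^{(n)}$ does not depend on $n$.*

*Proof.* The learner $(1+f^{(n+1)}-f^{(n)})/2$ satisfies $r_1\ge1/2$, $r_2\ge1/2$ and $r_3\le1/2$ in expectation. For these constraints, $c=1/2$ and $W=\mathbb R^3$, so $P_1=P_2$ is degenerate. By Theorem 3(b), the learner's mean is a feasible constant, which must be $1/2$. ∎

This corollary and Theorem 3(a,b) concern learners that are valid for all distributions. They need not apply when the datasets are known in advance to have disjoint supports.

## A Quiet coins

We first show that the symbols of Algorithm 1 obey an exact balance equation, and then that closing symbols are rare.

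**Lemma 2.** *Let $\pi_0,\pi_+,\pi_-$ be the conditional probabilities that the next symbol is $0,+,-$, given all earlier symbols. Then*

$$-\delta\,\pi_0+\tfrac12(1-\delta)\,\pi_+-\tfrac12(1+\delta)\,\pi_-=0.\tag{1}$$

*Proof.* Read $+$ and $-$ as opening and closing brackets. A word reduces to $z_1\cdots z_\ell=-^\alpha+^\beta$ exactly when it has the form $D_0z_1D_1\cdots z_\ell D_\ell$, where the $D_i$ are balanced bracket words, possibly empty. This factorization is unique: the $i$th surviving minus is at the first time the partial sum reaches $-i$, and the surviving pluses are located symmetrically from the right.

The number of words of length $s$ that reduce to $-^\alpha+^\beta$ therefore depends only on $s$ and $\ell=\alpha+\beta$. With $p_\pm=(1\pm\delta)/2$, each such word has probability $(p_+p_-)^{(s-\ell)/2}p_-^\alpha p_+^\beta$. Hence, for $\beta\ge1$,

$$p_-\Pr(\alpha,\beta)=p_+\Pr(\alpha+1,\beta-1).$$

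Summing gives, for every $t\ge0$,

$$p_-\Pr(\alpha\ge t,\ \beta\ge t+1)=p_+\Pr(\alpha\ge t+1,\ \beta\ge t).$$

The earlier symbols determine the current block and the number $t$ of zeros that it has emitted. Blocks are independent, so conditioning on these symbols amounts to conditioning the current block on $\alpha,\beta\ge t$. The event on the left then says that the next symbol is $0$ or $+$, and the event on the right says that it is $0$ or $-$. Thus $p_-(\pi_0+\pi_+)=p_+(\pi_0+\pi_-)$, which is (1). ∎

**Lemma 3.** *Let $Z$ be the number of symbols emitted by a block of length $2L^2$, for an integer $L\ge1$. Then $\Pr(Z\le x)\le32(1/L+|\delta|)x$ for all $x\ge0$.*

*Proof.* Since $Z=\min\{\alpha,\beta\}+1$, it suffices to consider integers $x\ge1$. The bound is trivial if $|\delta|>1/4$. Otherwise, let $L'=\min\{L,\lfloor1/(4|\delta|)\rfloor\}$, so that $1/L'\le8(1/L+|\delta|)$. We claim that $\Pr(\alpha<x)\le2x/L'$, for which we may assume $x<L'$.

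Let $S_u$ be $x$ plus the sum of the first $u$ signs. Then $\alpha\ge x$ exactly when $S$ reaches $0$ within the block. Put $\phi(y)=y(2L'-y)/L'^2$. While $0<S_u<L'$, the expected increment of $\phi(S_u)$ is at most

$$\frac{2|\delta|}{L'}-\frac1{L'^2}\le-\frac1{2L'^2}.$$

Hence $\phi(S_u)+u/(2L'^2)$, stopped when $S_u\in\{0,L'\}$ or $u=2L'^2$, is a nonnegative supermartingale. If $\alpha<x$, its final value is at least $1$. So $\Pr(\alpha<x)\le\phi(x)\le2x/L'$.

Reversing and negating the word gives the same bound for $\beta$. A union bound completes the proof. ∎

**Proof of Lemma 1.** Property 1 holds by construction.

*Property 2.* Condition on all symbols and geometric variables used in earlier rounds. Let $E_i$ be the event that the next $i-1$ symbols are zeros. The round ends quietly at its $i$th symbol if $E_i$ holds, that symbol is $0$, and $G_t=i$. It ends loudly there if $E_i$ holds, that symbol is closing, and $G_t\ge i$.

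We have $\Pr(G_t=i)=\theta\Pr(G_t\ge i)$, and loud outputs carry a factor $\theta$. So position $i$ contributes $\theta\Pr(G_t\ge i)\Pr(E_i)$ times the left side of (1) to the conditional mean of $A_t(\xi_t-\delta)$. Every contribution is zero. The tower property gives the claim conditional on the earlier pairs.

*Property 3.* This is trivial if $\eta>1/4$, so assume otherwise. Put $\lambda=32(1/L+|\delta|)$ and $\lambda_i=4^i\lambda$. By Lemma 3, the number of symbols from a level-$i$ block stochastically dominates a uniform variable on $[0,1/\lambda_i]$. This also holds for the empty blocks, because they emit one symbol and $\lambda_{I+1}\ge1$.

Two consequences follow for a fixed $x$. First, the probability that $j$ given level-$i$ blocks emit at most $x$ symbols in total is at most $(\lambda_ix)^j/j!\le(e\lambda_ix/j)^j$.

Second, the expected number of level-$i$ blocks completed within $x$ symbols of the start of that level is at most $3\lambda_ix$. Indeed, the renewal function of the uniform distribution on $[0,1]$ is at most $e^y-1\le2y$ for $y\le1$, and at most $2y+1\le3y$ for $y\ge1$ by Wald's identity.

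Since $L\le\sqrt{n'}/4$, we have $B\ge4$. Level $i\ge1$ is reached within the first $x$ symbols only if all $8^{i-1}B$ blocks of level $i-1$ emit at most $x$ symbols in total. This event is independent of the level-$i$ blocks. Using $\min\{1,y^j\}\le y^3$ for $j\ge3$, its probability is at most $8^{1-i}(e\lambda x/B)^3$. Summing over levels, the expected number of closing symbols among the first $x$ is at most

$$3\lambda x\big(1+8(e\lambda x/B)^3\big).\tag{2}$$

The first $N$ rounds read at most $x=G_1+\dots+G_N$ symbols, and each loud round reads one closing symbol. This $x$ is independent of the symbols, and $\mathbb Ex^4\le24(N/\theta)^4$ by Minkowski's inequality. Our parameter choices give

$$\lambda=O\big(\eta(1+|\delta|/\epsilon)\big),\qquad B\ge\frac{n'}{8L^2}\ge2n'\eta^2,\qquad\frac N\theta\le n'\eta.$$

Thus $\lambda N/(\theta B)=O(1+|\delta|/\epsilon)$. Taking the expectation of (2) over $x$ and dividing by $N$ proves property 3. ∎

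## B Feasibility

This appendix makes no assumption on $P$. We begin by checking that Algorithm 2 outputs valid classifiers.

**Lemma 4.** *If all coins are quiet in round $t$, then $f_t=h$. Otherwise, $|f_t-c|\le\rho$ everywhere.*

*Proof.* The first claim follows from $F(0,0)=(1,0,\dots,0)$. The second is immediate if a gate is loud, so suppose that the gates are quiet and $\ell\ge1$ other coins are loud.

The terms in the Leibniz expansions of the maximal minors of $R$ correspond to distinct injections from rows to columns. Hence $\|w(R)\|_1$ is at most the product of the $\ell_1$ norms of the rows of $R$. The same bound holds for a square determinant. A row with $i$ loud entries has norm at most $1+4i/\sigma\le(5/\sigma)^i$, so $\|F(\xi,\xi')\|_1\le(5/\sigma)^\ell$.

Since $A\le\theta^\ell$ and $|u_l|\le1$, we obtain $|f_t-c|\le\rho^\ell\le\rho$. ∎

**Proof of feasibility in Theorem 1.** Condition throughout on the first half of the data, the choices in step 1, and all pairs from earlier rounds. These determine $f_1,\dots,f_{t-1}$, so it suffices to prove feasibility under this conditioning. Given step 1, the coins use independent data and randomness, so their current pairs remain independent. Write $\delta_{jl}$, $\delta'_{jl}=\delta_{jl}$ and $\delta_j$ for the means of their input signs given step 1.

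*Tight constraints.* Each coordinate of $F$ is affine in each entry of $(\xi,\xi')$ separately. Expanding into monomials and applying Lemma 1(2) to each coin gives

$$\mathbb E[A\,F(\xi,\xi')]=\mathbb E[A]\,F(\delta,\delta').$$

Write $F^*=F(\delta,\delta')$. The gates are independent of the other coins, so for some $\kappa\ge0$,

$$\mathbb Ef_t=c+\kappa\sum_{l=0}^qF_l^*u_l.$$

The matrix $R=[\,0\mid I_q\,]+(4/\sigma)\delta$ has column $0$ equal to $(2/\sigma)(b(u_0)-\hat b(u_0))$. For $l\ge1$, its column $l$ equals $(2/\sigma)b(u_l)$. The identity $RF^*=0$ therefore reads

$$\sum_{l=0}^qF_l^*\,b(u_l)=F_0^*\,\hat b(u_0).$$

Moreover, $F_0^*=\det(I_q+(4/\sigma)\delta')^2\ge0$. Every tight $a_j$ is a linear combination of $b_1,\dots,b_q$, so

$$\langle a_j,\mathbb E\,r(f_t)\rangle-\gamma_j=\kappa F_0^*\langle a_j,\hat r(u_0)\rangle=\kappa F_0^*\big(\langle a_j,\hat r(h)\rangle-\gamma_j\big)\le0.$$

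*Loose constraints.* We must show that $\mathbb E\langle a_j,r(f_t-c)\rangle\le s_j$. Empirical feasibility of $h$ gives $\langle a_j,r(u_0)\rangle\le s_j+2\delta_j$. By Lemma 4 and $\rho\le s_j$,

$$\langle a_j,r(f_t-c)\rangle\le\mathbf 1\{\text{gate }j\text{ is quiet}\}\,\big(s_j+2\max\{\delta_j,0\}\big).$$

This suffices when $\delta_j\le0$. Otherwise, let $(A_j,\xi_j)$ be the gate's current pair, and let $\pi$ be the probability that it is quiet. By Lemma 1,

$$\delta_j\pi\le\delta_j\,\mathbb EA_j=\mathbb E[A_j\xi_j]\le\tfrac\theta2(1-\pi).$$

Since $\theta\le s_j$, it follows that $\pi(s_j+2\delta_j)\le\pi s_j+(1-\pi)\theta\le s_j$. ∎

## C Excess risk

The following lemma uses regularity to repair a nearly feasible classifier.

**Lemma 5.** *Suppose that $P$ is $\sigma$-regular, $f\in\mathcal F$, $y\in\mathcal C$ and $\|r(f)-y\|_\infty\le\zeta$. Then some feasible $f'\in\mathcal F$ satisfies $|f'-f|\le2\zeta/(\rho\sigma)$ everywhere.*

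*Proof.* Let $\tau=2\zeta/(\rho\sigma)$. Take $f'=f$ if $\tau=0$, and $f'=c$ if $\tau\ge1$. Otherwise, regularity provides $u\in\mathcal U$ with

$$\tfrac{\tau\rho}2\langle b_j,r(u)\rangle=(1-\tau)\langle b_j,y-r(f)\rangle\qquad\text{for all }j\le q.$$

Set $f'=(1-\tau)f+\tau(c+\rho u/2)$. If $u=g-g'$ with $g,g'\in\mathcal F$, then $c+\rho u/2$ is a convex combination of $g$, $1-g'$, $1$ and $0$. So $f'\in\mathcal F$ and $|f'-f|\le\tau$.

For a tight constraint, $\langle a_j,r(f')\rangle-\gamma_j=(1-\tau)(\langle a_j,y\rangle-\gamma_j)\le0$. For a loose constraint, the violation is at most $\zeta+\tau(\rho/2-s_j)\le\zeta-\tau\rho/2\le0$. ∎

**Proof of the risk bound in Theorem 1.** Suppose first that $\Delta\le\sigma/4$. The support function of the closed convex set $\hat b(\mathcal U)$ in direction $v$ is at least $(\sigma-2\Delta)\|v\|_1$. The empirical distributions are therefore $\sigma/2$-regular.

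Apply Lemma 5 to the empirical distributions, with any population-feasible $f\in\mathcal F$ and $y=r(f)$. This gives an empirically feasible classifier within $4\Delta/(\rho\sigma)$ of $f$. By the empirical optimality of $h$,

$$\mathcal L(h)-\mathcal L^*\le2\Delta+\frac{4\Delta}{\rho\sigma}\le\frac{6\Delta}{\rho\sigma}.\tag{3}$$

Any two classifiers have objective values within $1$ of each other, so (3) also holds when $\Delta>\sigma/4$.

Next, every coin has a mean of magnitude at most $\Delta$. This follows directly from the definitions, except when step 1 fails to find some $u_l$. In that case $\Delta>\sigma/4$, while the affected means have magnitude at most $\sigma/4$.

Now apply Lemma 1(3) given the first half, and use $\mathbb E(1+\Delta/\epsilon)^4\le16$. By Lemma 4 and a union bound over the coins, the expected fraction of rounds with $f_t\ne h$ is

$$O\left(\frac J\theta\Big(\epsilon+\frac1{\sqrt{n'}}+\frac N{\theta n'}\Big)\right).$$

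Each such round adds at most $1$ to the objective. The theorem is trivial if $n<2J$, and otherwise $n'\ge n/(4J)$. Substituting $\theta=\rho\sigma/5$ and adding the expectation of (3) completes the proof. ∎

## D Lower bounds

We use the Donsker–Varadhan inequality: for bounded $Z$,

$$\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^Z.\tag{4}$$

**Proof of Theorem 2.** Let $d'=\lfloor d/4\rfloor$ and $\mathcal X=\{1,\dots,d'\}\times\{\pm1\}^2$. Let $\mathcal F$ contain all classifiers on $\mathcal X$, so that it is the convex hull of a class of VC dimension $4d'$. For $\delta\in[-\sigma,\sigma]^{d'}$ and $x=(i,y,z)$, define

$$\mu(x)=\delta_iy+\sigma z,\qquad P_1(x)=\frac{1+\mu(x)}{4d'},\qquad P_2(x)=\frac{1-\mu(x)}{4d'}.$$

Then $|\mu|\le2\sigma\le1/2$. The function $u(x)=z$ has $b(u)=\sigma$, so these distributions are $\sigma$-regular.

Queries from $(P_1+P_2)/2$ are uniform on $\mathcal X$, whatever the value of $\delta$. Write the answers as $\hat y_t\in\{\pm1\}$. We use only the weaker requirement in the theorem, which reads

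$$\mathbb E[\mu(x_t)\hat y_t\mid x_s,\hat y_s,\ s<t]=0.\tag{5}$$

*Dependence on $N$.* Let $P_3$ and $P_4$ be uniform on $\{y=1\}$ and $\{y=-1\}$. Up to an additive constant, the objective is the probability of the error $\hat y\ne y$. Let $e_t$ indicate this error in round $t$. At $\delta=0$, predicting $y$ is feasible, so $\mathcal E_N=\mathbb E_0\sum_te_t/N$.

Compare this with the instance in which every $\delta_i$ equals $\tau\in(0,\sigma]$. We have $\hat y_t=y_t(1-2e_t)$ and $\mathbb E[\mu(x_t)y_t]=\tau$, so (5) gives

$$\tau=2\,\mathbb E_\tau[\mu(x_t)y_te_t\mid\text{past}]\le4\sigma\,{\Pr}_\tau(e_t=1\mid\text{past}).$$

It follows that $\mathbb E_\tau\exp(-\sum_te_t)\le\exp(-N\tau/(8\sigma))$.

The two experiments differ only in the $2n$ training examples from $P_1$ and $P_2$. Bounding KL by $\chi^2$, each example contributes at most $2\tau^2$. By (4),

$$\mathcal E_N\ge\frac\tau{8\sigma}-\frac{4n\tau^2}N.$$

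Choosing $\tau=\min\{\sigma,N/(64\sigma n)\}$ gives, at the single instance $\delta=0$,

$$\mathcal E_N\ge\frac1{16}\min\Big\{1,\frac N{64\sigma^2n}\Big\}.$$

*Dependence on $d$.* Now let $P_3$ and $P_4$ be uniform on $\{z=1\}$ and $\{z=-1\}$, so that the objective is $-\mathbb E[z\hat y]/2$. Let $\tau=\min\{\sigma,\sqrt{d'/n}/12\}$, and draw the $\delta_i$ independently and uniformly from $\{\pm\tau\}$.

Consider the classifier that predicts $z$ with probability $\tau/(\sigma+\tau)$, and $-\mathrm{sign}(\delta_i)y$ otherwise. It is feasible, and it attains $\mathbb E[z\hat y]\ge\tau/(2\sigma)$.

For the learner, (5) gives $\sigma\mathbb E[z_t\hat y_t]=-\mathbb E[\delta_{i_t}y_t\hat y_t]$. Flipping one $\delta_i$ changes the law of the training sample by at most $16n\tau^2/d'$ in KL. By Pinsker's inequality, this is at most $1/4$ in total variation. Conditioning on $i_t$ and averaging over the sign of $\delta_{i_t}$ therefore gives $|\mathbb E[\delta_{i_t}y_t\hat y_t]|\le\tau/4$.

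So the excess risk, averaged over $\delta$, is at least $\tau/(8\sigma)$. Taking the larger of the two bounds proves the theorem. ∎

## E Characterization

Fix $t$, and let $\bar f_Q(x)$ be the mean of $f_t(x)$ when the learner is trained on $Q$. This is the integral of a bounded function against $Q_1^n\times\dots\times Q_k^n$, which also makes sense for signed measures. If $Q$ is a combination of finitely many measures, with coefficients that are polynomial in some parameters, then $\bar f_Q(x)$ is a polynomial in those parameters.

In parts (a) and (b), $\bar f_Q$ is feasible under every tuple $Q$ of probability distributions. Fix $P$ and two points $x,x'$. Let $\iota_x$ denote the point mass at $x$, and put

$$\nu=\frac{P_1+\dots+P_k+\iota_x+\iota_{x'}}{k+2}.$$

**Proof of Theorem 3(a).** If every $Q_i$ equals $\iota_x$, then $\bar f_Q(x)$ must be a feasible constant. This proves the first claim.

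Suppose that $0$ is the only feasible constant. Then some constraint has $\gamma_j=0$ and $\langle a_j,\mathbf 1\rangle>0$. Let $Q_i=\nu+\lambda(P_i-\nu)$. For small $\lambda>0$, the measure $\sum_ia_{ji}Q_i$ dominates a positive multiple of $\nu$. Since $\bar f_Q\ge0$, feasibility forces $\bar f_Q(x)=0$. This polynomial in $\lambda$ therefore vanishes identically, and $\lambda=1$ gives $\bar f_P(x)=0$.

For the constant $1$, replace $f$ by $1-f$. ∎

For part (b), let $V$ be the cone generated by the tight $a_j$, and let $W_0=\{v\in W:\langle v,\mathbf 1\rangle=0\}$.

**Lemma 6.** *The cone $V$ contains a nonempty relatively open subset of $W_0$.*

*Proof.* A combination of all the tight $a_j$ with strictly positive weights is interior to $V$ relative to $W$. It suffices to find such a combination in $W_0$. This is immediate if every tight $a_j$ sums to zero.

Otherwise, $c$ is an endpoint of the interval of feasible constants. It is also in the relative interior, so the interval is $\{c\}$. Since $0<c<1$, some tight $a_j$ has a positive sum and another has a negative sum. We can then choose positive weights for which the total is zero. ∎

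**Lemma 7.** *Let $v\in V\cap W_0$ be nonzero. If $Q$ consists of probability distributions with $Q_i\ge\nu/2$ and $\sum_iv_iQ_i=0$, then $\bar f_Q(x)=\bar f_Q(x')$.*

*Proof.* Choose $i$ with $v_i\ne0$, and form $Q^\tau$ by adding $\tau(\iota_x-\iota_{x'})$ to $Q_i$. This is a valid tuple for small $\tau$ of either sign. Every $y\in\mathcal C$ satisfies $\langle v,y-c\mathbf 1\rangle\le0$. Applying this to the rates of $\bar f_{Q^\tau}$ under $Q^\tau$ gives

$$\tau v_i\big(\bar f_{Q^\tau}(x)-\bar f_{Q^\tau}(x')\big)\le0.$$

The difference is continuous in $\tau$, so it vanishes at $\tau=0$. ∎

**Proof of Theorem 3(b).** Suppose that $\sum_iv_iP_i=0$ with $0\ne v\in W$. Taking total masses shows that $v\in W_0$. Choose a nonzero $v^0$ in the open set of Lemma 6, and put $v(\tau)=(1-\tau)v^0+\tau v$. Define

$$Q_i(\tau,\lambda)=\nu+\lambda\Big(\|v(\tau)\|_2^2\,(P_i-\nu)-v_i(\tau)\sum_{l=1}^kv_l(\tau)P_l\Big).$$

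The entries of $v(\tau)$ sum to zero. Hence each $Q_i$ has total mass one, and $\sum_iv_i(\tau)Q_i=0$.

For $(\tau,\lambda)$ near $(0,0)$, the vector $v(\tau)$ is a nonzero element of $V\cap W_0$, and $Q_i\ge\nu/2$. By Lemma 7, the polynomial $\bar f_{Q(\tau,\lambda)}(x)-\bar f_{Q(\tau,\lambda)}(x')$ vanishes near the origin, and hence everywhere.

At $\tau=1$ and $\lambda=1/\|v\|_2^2$ we have $Q=P$. Thus $\bar f_P(x)=\bar f_P(x')$ for arbitrary $x$ and $x'$. ∎

**Proof of Theorem 3(c).** Take a refining sequence of finite partitions that generates the $\sigma$-field, slowed down so that the $n$th has $o(n)$ cells. Let $\mathcal F_n$ contain the classifiers that are constant on its cells. The VC bound gives $\epsilon_n\to0$, uniformly in $P$. Run Algorithm 2 with $\sigma_n\to0$ slowly enough that the bound of Theorem 1 tends to zero. This is possible because $N/n\to0$.

If $P$ is nondegenerate, then $u\mapsto b(u)$ maps the bounded functions onto $\mathbb R^q$. Conditional expectations on our partitions, taken under $\frac1k\sum_iP_i$, converge in every $L^1(P_i)$. So $b$ is already onto when restricted to the functions that are constant on the cells of some fixed partition. Hence there is a $\sigma^*>0$ such that $P$ is $\sigma^*$-regular for all large $n$, and the risk bound of Theorem 1 eventually applies.

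Finally, let $f$ be any feasible classifier. Its conditional expectations lie in $\mathcal F_n$, and their rates tend to $r(f)$. Lemma 5, applied with $\sigma^*$, turns them into feasible members of $\mathcal F_n$ whose objective values tend to $\mathcal L(f)$. The optimum over $\mathcal F_n$ therefore converges to the optimum over all feasible classifiers. ∎

**Proof of Theorem 3(d).** Let $Q'_i=\eta P_i+(1-\eta)Q_i$. The KL divergence from the law of the training sample under $P$ to its law under $Q'$ is at most $H=kn\ln(1/\eta)$.

Let $X_t$ be the signed violation of constraint $j$ by $f_t$, with rates computed under $Q'$. It ranges over an interval of length at most one. When the learner is trained on $Q'$, its conditional mean is nonpositive. Hoeffding's lemma then gives

$$\mathbb E_{Q'}\exp\Big(\lambda\sum_{t=1}^NX_t\Big)\le e^{\lambda^2N/8}\qquad\text{for all }\lambda>0.$$

By (4), $\mathbb E_P\sum_tX_t\le H/\lambda+\lambda N/8$. Optimizing over $\lambda$ shows that $\bar f$ violates the constraint under $Q'$ by at most $\sqrt{H/(2N)}$. Replacing $Q'$ by $Q$ changes each rate by at most $\eta$, which completes the proof. ∎
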